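# A short proof of the integral quadratic constraints for asynchronous sample-and-hold links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cantoni, Kao and Fabbro established a family of integral quadratic constraints for the error of an asynchronous sample-and-hold link. Their hypotheses bound the inter-sample interval, the wait from a sample to the next output update, and the age of a sample when it reaches the output. Under the same hypotheses, the whole family is obtained here from one completion of squares, integrated over the time for which each sample is held. Gain and passivity need no separate treatment, and the only integral inequality used is that of Cauchy and Schwarz. The resulting gain constant is never larger than the original one. A further reduction of this constant is derived as a supplement.

**Index Terms.** Integral quadratic constraints, sampled-data systems, storage functions, time-varying delay

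## I. Introduction

The output of a sample-and-hold link is an earlier value of its input. The link can therefore be treated as a saw-tooth delay [1], and its departure from the identity can be covered by integral quadratic constraints (IQCs) for robustness analysis [2]. When sampling and updating are simultaneous, the error operator has gain at most $2/\pi$ times the largest sample interval [3], and it is passive [4]. The gain bound is a form of Wirtinger's inequality [5].

If updates lag behind samples, then the error no longer returns to zero at an update. Building on [6] and [7], Cantoni, Kao and Fabbro [8, Thm. 1] gave a two-parameter family of IQCs for this case. Their proof starts from a recursively defined sequence of alternating sample and update events. The error is split into two signals, which are estimated by Wirtinger's and Jensen's inequalities and recombined by the triangle inequality. Passivity is proved in a second calculation, and the two properties are then assembled into the IQC. Related work includes gain-type IQCs for decentralized asynchronous loops [9], and gain and passivity results for aperiodic sampling in discrete time [10].

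The contribution here is a direct proof of [8, Thm. 1], with no added hypothesis. The squared error is multiplied by a weight that depends on the age of the held sample, and the product is differentiated once. This gives every member of the family. The auxiliary event sequence, the splitting of the error and the two separate lemmas all disappear. Wirtinger's inequality is not invoked; it comes out as the synchronous case.

The ingredients have precedents. With a constant weight, the calculation is the passivity argument of [8, Lem. 4]. Completing a square with a cotangent is a classical way to prove Wirtinger-type inequalities [11, Ch. VII]. Timer-dependent weights that solve a Riccati equation are standard in the hybrid approach to networked control [12], including with delays [13]. What is added is a shift of the cotangent, chosen so that the cost of the non-zero resets fits within the constant of [8].

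Notation is fixed in Section II, and the link is described in Section III. The theorem is proved in Section IV. Section V, on which that proof does not depend, concerns the size of the gain constant. Section VI concludes the paper.

## II. Preliminaries

Write $\mathbb N_0=\{0,1,2,\dots\}$. The space of real square integrable functions on $[0,\infty)$ is $\mathbf L_2$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Its locally square integrable extension is $\mathbf L_{2e}$. The induced norm of an operator on $\mathbf L_2$ is also written $\|\cdot\|$. For a symmetric $2\times2$ matrix $\Pi$ and a causal operator $\Delta$ that is bounded on $\mathbf L_2$, the notation $\Delta\in\mathrm{IQC}(\Pi)$ means

$$
\left\langle \begin{bmatrix} v\\ \Delta v\end{bmatrix},\ \Pi\begin{bmatrix} v\\ \Delta v\end{bmatrix}\right\rangle\ge 0\quad\text{for all } v\in\mathbf L_2 .
$$

## III. Asynchronous Sample-and-Hold

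The model is that of [8]. The sample times $T'=(t'_k)_{k\in\mathbb N_0}$ and the update times $T^\star=(t^\star_k)_{k\in\mathbb N_0}$ are strictly increasing, unbounded sequences that start at $0$. At each update, the latest available sample is copied to the output. The sample on hold at time $t$ was therefore taken at

$$
r(t)=\max\big(T'\cap[0,u(t)]\big),\qquad\text{where } u(t)=\max\big(T^\star\cap[0,t]\big).
$$

In terms of sampling operators $\mathscr S$ and hold operators $\mathscr H$, this says that $(\mathscr H_{T^\star}\mathscr S_{T^\star}\mathscr H_{T'}\mathscr S_{T'}y)(t)=y(r(t))$. With $\mathscr I$ denoting integration from $0$, the error operator $\Delta=(\mathsf{id}-\mathscr H_{T^\star}\mathscr S_{T^\star}\mathscr H_{T'}\mathscr S_{T'})\mathscr I$ is the causal map

$$
(\Delta v)(t)=\int_{r(t)}^t v(x)\,\mathrm dx,\qquad v\in\mathbf L_{2e}. \tag{1}
$$

Let $\phi_k=\min\big(T^\star\cap[t'_k,\infty)\big)$ be the first update at or after the $k$-th sample. The timing hypotheses are that, for all $k\in\mathbb N_0$,

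$$
t'_{k+1}-t'_k\le\tau',\qquad \phi_k-t'_k\le\tau^\circ,\qquad \phi_k-\max\big(T'\cap[0,\phi_k]\big)\le\tau^\natural, \tag{2}
$$

where $\tau'>0$ and $0\le\tau^\natural\le\min\{\tau^\circ,\tau'\}$. The model in [8] also has a bound $\tau^\star$ on the inter-update interval, which is not needed. Throughout,

$$
h=\tau'+\tau^\circ,\qquad J_k=[\phi_k,\phi_{k+1}).
$$

Since $\phi_k$ is non-decreasing and unbounded, with $\phi_0=0$, the intervals $J_k$ partition $[0,\infty)$. Some may be empty; these belong to samples that are overwritten before being used.

**Lemma 1.** *Suppose (2) holds and $J_k$ is non-empty. Then $r(t)=t'_k$ for $t\in J_k$, and*

$$
\phi_k<t'_{k+1},\qquad \phi_k-t'_k\le\tau^\natural,\qquad \phi_{k+1}-t'_k\le h .
$$

*Proof:* By definition, $t'_j\le u(t)$ if and only if $\phi_j\le t$. For $t\in J_k$ this holds exactly when $j\le k$, so $r(t)=t'_k$. Taking $t=\phi_k$ shows that $t'_k$ is the last sample at or before $\phi_k$. With (2), this gives the first two inequalities. The third follows from $\phi_{k+1}\le t'_{k+1}+\tau^\circ\le t'_k+h$. ∎

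## IV. IQC Based Covers (Main Result)

The following is [8, Thm. 1], together with a slightly better constant.

**Theorem 1.** *Suppose (2) holds. Let*

$$
\beta=\Big(\frac{2h}{\pi}+\sqrt{h\tau^\natural}\Big)^2,\qquad 
\Pi(X,Y)=\begin{bmatrix}\beta X+\tau^\natural Y& Y\\ Y&-X\end{bmatrix}.
$$

*Then $\Delta$ is bounded on $\mathbf L_2$, and $\Delta\in\mathrm{IQC}(\Pi(X,Y))$ for all $X\ge0$ and $Y\ge0$. The same is true with $\beta$ replaced by*

$$
\beta_0=\frac{4}{\pi^2}\big(h+\sqrt{h\tau^\natural}\big)\big(h+2\sqrt{h\tau^\natural}\big)\le\beta .
$$

*Proof:* Let $v\in\mathbf L_2$ and $w=\Delta v$. Fix $\tau>\tau^\natural$, and set $d=\sqrt{h\tau}$ and $\rho=2(h+d)/\pi$. On a non-empty $J_k$, define

$$
c(t)=\cot\frac{t-t'_k+d}{\rho},\qquad V=(\rho cX+Y)\,w^2 .
$$

By Lemma 1, the argument of the cotangent lies in $(0,\pi/2]$, so $V\ge0$. Since $\dot w=v$ almost everywhere and $\rho\dot c=-1-c^2$,

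$$
\dot V=X(\rho^2v^2-w^2)+2Yvw-X(\rho v-cw)^2. \tag{3}
$$

At the left end of $J_k$, put $s=\phi_k-t'_k\le\tau$. Then $c(\phi_k)\le\rho/(s+d)$, because $\cot x\le1/x$. Also $w(\phi_k)^2\le s\int_{t'_k}^{t'_{k+1}}v^2$, by the Cauchy–Schwarz inequality and $\phi_k<t'_{k+1}$. Integrating (3), and using $s/(s+d)\le\tau/(\tau+d)$, therefore gives

$$
\int_{J_k}\big(X(\rho^2v^2-w^2)+2Yvw\big)\ \ge\ -V(\phi_k)\ \ge\ -\Big(\frac{\rho^2\tau}{\tau+d}X+\tau Y\Big)\int_{t'_k}^{t'_{k+1}}v^2 .
$$

The inequality between the outer terms is trivial if $J_k$ is empty. Now sum over $k$. The case $(X,Y)=(1,0)$ shows that $w\in\mathbf L_2$, so the sums converge for all $X$ and $Y$, and

$$
X\Big(\rho^2\Big(1+\frac{\tau}{\tau+d}\Big)\|v\|^2-\|w\|^2\Big)+Y\big(2\langle v,w\rangle+\tau\|v\|^2\big)\ge0 .
$$

Finally, $\tau/(\tau+d)=d/(h+d)$, so

$$
\rho^2\Big(1+\frac{\tau}{\tau+d}\Big)=\frac{4(h+d)(h+2d)}{\pi^2}\le\frac{(2h+3d)^2}{\pi^2}\le\Big(\frac{2h}{\pi}+d\Big)^2 .
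$$

Letting $\tau\downarrow\tau^\natural$ yields both assertions. ∎

**Remark 1.** The choice $(X,Y)=(1,0)$ recovers the gain bound [8, Lem. 3], and $(X,Y)=(0,1)$ recovers input feedforward passivity [8, Lem. 4]. For vector signals and positive semi-definite matrices $X$ and $Y$, the proof is the same with $V=w^\top(\rho cX+Y)w$ and squares read as quadratic forms.

**Remark 2.** The shift $d$ is what makes a single estimate sufficient. Without it, the factor $s/(s+d)$ would equal $1$ for every $s>0$, and the bound on the squared gain would double. With it, $\rho$ grows by the fraction $d/h$, while the factor falls below $\tau/d$. These two quantities agree when $d=\sqrt{h\tau}$. The calculation also relies on $h$ bounding the age $t-t'_k$ of the held sample. In [8], $h$ is used only to bound the length of a hold interval.

## V. A Further Reduction of the Gain Constant

The constant $\beta_0$ is convenient for the proof, but it is not the best possible. If a splitting of the error is allowed, as in [8], then a different choice of splitting point removes the square root.

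**Proposition 1.** *If (2) holds, then $\|\Delta\|\le 2(h+\tau^\natural)/\pi$. Consequently, the IQCs of Theorem 1 hold with $\beta$ replaced by $\beta_1=4(h+\tau^\natural)^2/\pi^2\le\beta_0$.*

*Proof:* Theorem 1, with $T'=T^\star=(kL)_{k\in\mathbb N_0}$, $\tau'=L$ and $\tau^\circ=\tau^\natural=0$, gives Wirtinger's inequality

$$
\int_0^L\Big(\int_0^tf\Big)^2\mathrm dt\le\Big(\frac{2L}{\pi}\Big)^2\int_0^Lf^2 \tag{4}
$$

for square integrable $f$. Returning to the given link, list the pairs $(t'_k,\phi_k)$ for which $J_k$ is non-empty, in increasing order, as $(a_l,b_l)$. The non-empty $J_k$ are then the intervals $[b_l,b_{l+1})$. By Lemma 1,

$$
a_l\le b_l<a_{l+1},\qquad b_l-a_l\le\tau^\natural,\qquad b_{l+1}-a_l\le h .
$$

For $t\in[b_l,b_{l+1})$, write $\Delta v=w_1+w_2$, where

$$
w_1(t)=\int_{a_l}^{\min\{t,a_{l+1}\}}v,\qquad w_2(t)=\int_{\min\{t,a_{l+1}\}}^{t}v .
$$

Apply (4) on $[a_l,b_{l+1}]$, with $v$ set to zero after $a_{l+1}$. Apply it again on $[a_{l+1},b_{l+1}]$, with $v$ unchanged. This gives

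$$
\int_{b_l}^{b_{l+1}}w_1^2\le\Big(\frac{2h}{\pi}\Big)^2\int_{a_l}^{a_{l+1}}v^2,\qquad
\int_{b_l}^{b_{l+1}}w_2^2\le\Big(\frac{2\tau^\natural}{\pi}\Big)^2\int_{a_{l+1}}^{b_{l+1}}v^2 .
$$

In each inequality, the intervals on the right do not overlap as $l$ varies. Summation and the triangle inequality give the gain bound. Adding $X(\beta_1\|v\|^2-\|\Delta v\|^2)\ge0$ to the case $X=0$ of Theorem 1 gives the IQCs. Lastly, $\beta_1\le\beta_0$ because $\tau^\natural\le\sqrt{h\tau^\natural}$. ∎

As an example, take the timing bounds of the feedback loop in [8, Sec. V], with a unit bound on the sample interval. These are $\tau'=1$, $\tau^\circ=\delta$ and $\tau^\natural=\min\{\delta,1\}$. The three gain bounds, rounded to three decimals, are as follows.

| $\delta$ | $0$ | $0.5$ | $1$ | $2$ |
|---|---|---|---|---|
| $\sqrt\beta$, from [8] | 0.637 | 1.821 | 2.687 | 3.642 |
| $\sqrt{\beta_0}$, from Theorem 1 | 0.637 | 1.760 | 2.585 | 3.521 |
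| $\sqrt{\beta_1}$, from Proposition 1 | 0.637 | 1.273 | 1.910 | 2.546 |

## VI. Conclusion

Under the timing bounds (2), the IQC family of [8] follows from the single identity (3) and a Cauchy–Schwarz estimate at each reset. The same hypotheses also give the gain bound $2(\tau'+\tau^\circ+\tau^\natural)/\pi$. The exact worst-case gain for $\tau^\natural>0$ is not determined here.
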